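# Second-order asymptotics for hedging a perpetual American put with a fixed number of trades

Claude

*Autonomous unpublished manuscript*

**Abstract.** The seller of a perpetual American put in a Black–Scholes market may rebalance at most $n$ times before the stock price leaves a bounded interval $(a,b)$ above the exercise boundary. She minimises the risk-neutral variance of the discounted hedging error at the exit time. We prove that the minimal variance is $U/(n+\kappa\log n)+U_1/n^2+o(n^{-2})$, where $U$ solves a nonlinear ordinary differential equation and $\kappa$ is explicit in terms of $U$. Away from $a$ and $b$ the remainder is smaller than the value of one trade, which allows us to find the asymptotic position of the exactly optimal trading boundaries. For initial prices in a compact subset of $(a,b)$, a rule built from $U$ matches the optimum when given a bounded number of extra trades. Delta hedging, even with optimal timing, needs an explicit positive multiple of $\log n$ extra trades, up to a bounded term.

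## 1. Introduction

This paper concerns the seller of a perpetual American put who can change her stock holding at most $n$ times before the stock price leaves an interval $(a,b)$, with $b<\infty$. She wants to minimise the variance of her hedging error at that time. We write $\mathcal V_n(x)$ for the minimal variance when the initial price is $x$.

Cai, De Angelis and Palczewski [4] solved the case $n=1$ under an assumption on the zeros of an auxiliary function. They described the optimal trading boundaries and found that the optimal holding differs from the Black–Scholes Delta. They also observed that the results available for several trades give neither the shape of the trading regions nor a practical way to compute a strategy. We answer these questions for large $n$, without their assumption.

Our main result (Theorem 5.5) is the expansion
$$
\mathcal V_n(x)=\frac{U(x)}{n+\kappa\log n}+\frac{U_1(x)}{n^2}+o(n^{-2}),\qquad\text{uniformly on }[a,b].\tag{1.1}
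$$
The decision to trade is governed by $\mathcal V_{n-1}-\mathcal V_n$, which is of order $n^{-2}$ and cannot be read off from the limit of $n\mathcal V_n$. The precision of (1.1) is sufficient for this purpose. On compact subsets of $(a,b)$, we show that the optimal boundaries lie at distance $(w(x)+o(1))/\sqrt n$ from the price of the last trade, with $w$ explicit in terms of $U$. We also identify the corrections of order $1/n$ to the boundaries and to the holding, in mean square over the trades (Theorem 6.1).

We then measure what the departure from the Delta is worth (Theorem 7.1). The rule defined by our formulae loses only a bounded number of trades against the optimum. A trader who always resets her holding to the Delta, and times her trades optimally, needs $n+(\kappa-\kappa^\Delta)\log n+O(1)$ trades to reach the variance $\mathcal V_n(x)$, and $\kappa>\kappa^\Delta$.

The proof has two parts. Barriers for the dynamic programming recursion, corrected near $a$ and $b$, give (1.1) with remainder $O(n^{-2})$. It remains to exclude oscillations of that size. They do not average out automatically, because the successive trading prices nearly lie on a lattice. We show that a trader can move from one lattice to another at negligible cost, and deduce a strong maximum principle from this.

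The function $U_1$ is determined up to a multiple of $U$, whose coefficient we prove to exist but do not compute. We give no rate for the remainder in (1.1). For a prescribed holding we describe the relevant component of the no-trade region, and we do not claim that it is the only component.

Hedging with a given number of trades was formulated as a multiple stopping problem by Martini and Patry [11] and Trabelsi and Trad [13], whose results mainly concern existence and characterisation. Geiss and Geiss [8] showed that random trading dates do not improve the order $1/n$ of the mean square error. Sharp leading constants were found by Fukasawa [7] for the expected number of trades, and by Gobet and Landon [10] for an almost sure criterion. Related leading-order results for fixed costs are in Altarovici, Muhle-Karbe and Soner [1] and Cai, Rosenbaum and Tankov [5]. The fourth-root law in our function $w$ is familiar from this literature. It is also shown in [7] that holdings other than the Delta bring no gain at leading order when trades are counted. These papers construct asymptotically efficient strategies. We know of no earlier result that gives the next terms under a pathwise bound on the number of trades, or the asymptotics of the exactly optimal boundaries in this problem.

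Outside finance, Rabi, Moustakides and Baras [12] treat the sampling of Brownian motion on a fixed time interval with a hard budget. The closest result in spirit is that of Gnedin and Seksenbayev [9] on the online selection of increasing subsequences. They find a logarithmic term by comparison with test functions, prove convergence of the remainder by a separate argument, and exhibit a simple strategy with bounded loss. We follow the same broad plan. Their problem reduces to one state variable, whereas ours retains both the price and the budget, and our convergence argument is different.

Section 2 formulates the problem. Section 3 reduces it to a recursion and computes the coefficients in (1.1). Section 4 constructs the barriers and Section 5 proves the expansion. Section 6 treats the optimal boundaries and holdings, and Section 7 makes the comparison with Delta hedging.

## 2. Problem formulation and preliminaries

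Under the risk-neutral measure the stock follows $dS_t=rS_t\,dt+\sigma S_t\,dW_t$, with $r,\sigma>0$. Its generator is $\mathcal L=\frac12\sigma^2x^2\partial_{xx}+rx\partial_x$. Put $d=2r/\sigma^2$. The perpetual put with strike $K$ has exercise boundary $\hat a=Kd/(1+d)$ and price $P(x)=d^{-1}\hat a^{1+d}x^{-d}$ for $x\ge\hat a$.

Throughout, $\hat a\le a<b<\infty$, $\mathcal I=(a,b)$, and $\tau_{\mathcal I}$ is the exit time of $S$ from $\mathcal I$.

**Definition 2.1 (Trading strategies).** A *strategy with $n$ trades* consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_n\le\tau_{n+1}=\tau_{\mathcal I}$ and square integrable $\mathcal F_{\tau_j}$-measurable variables $h_j$, $0\le j\le n$. The trader holds $h_j$ shares on $(\tau_j,\tau_{j+1}]$. It is a *Delta strategy* if $h_j=P'(S_{\tau_j})$ for every $j$.

The portfolio is self-financing with initial value $P(x)$. By Itô's isometry, as in [4, Section 2], the variance of the discounted hedging error at $\tau_{\mathcal I}$ is
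$$
\mathsf E_x\sum_{j=0}^n\int_{\tau_j}^{\tau_{j+1}}e^{-2rt}f(S_t,h_j)\,dt,\qquad f(x,h)=\sigma^2x^2(h-P'(x))^2 .\tag{2.1}
$$
Let $\mathcal V_n(x)$ be the infimum of (2.1) over all strategies with $n$ trades, and $\mathcal V_n^\Delta(x)$ the infimum over Delta strategies.

Let $U$ be the unique positive solution (see Lemma 3.2) of
$$
(\mathcal L-2r)U+\sqrt{2/3}\;\sigma^2x^2P''\sqrt U=0\ \text{ on }\mathcal I,\qquad U(a)=U(b)=0.\tag{2.2}
$$
Define
$$
w=\frac{(6U)^{1/4}}{\sqrt{P''}},\qquad \mu=w^2\Big(\frac{U'}{4U}+\frac{3+2d}{10x}\Big),\qquad \eta=w^2P''\Big(\frac{U'}{6U}+\frac{1+4d}{30x}\Big).\tag{2.3}
$$
With $\Theta=\int_a^bU^2x^{d-2}dx\big/\int_a^bU^2w^{-2}x^ddx$, set
$$
\kappa=\frac56-\frac{19d^2+122d-6}{300}\,\Theta,\qquad \kappa^\Delta=\frac{11}{18}-\frac{49d^2+312d-6}{900}\,\Theta.\tag{2.4}
$$

**Definition 2.2 (The explicit rule).** At time zero and at each trade, let $x$ be the price and $k$ the number of trades still available. If $k=0$, hold $P'(x)$ until $\tau_{\mathcal I}$. If $k\ge1$, hold $\hat h_k(x)$ until the price leaves $(\hat x_k^-(x),\hat x_k^+(x))$. Here, with $\mathrm{dist}(x)=(x-a)\wedge(b-x)$,
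$$
\hat x_k^\pm=x\pm\frac{w(x)}{\sqrt k}+\frac{\mu(x)}k,\qquad \hat h_k=P'(x)+\frac{\eta(x)}k\qquad\text{if }\mathrm{dist}(x)\ge k^{-5/8},
$$
and $\hat x_k^\pm=x\pm\mathrm{dist}(x)$, $\hat h_k=P'(x)$ otherwise. We project $\hat x_k^-$ onto $[a,x]$ and $\hat x_k^+$ onto $[x,b]$, which has no effect for large $k$. The variance of this rule with $n$ trades is denoted by $\widehat{\mathcal V}_n$.

In estimates, $c$ and $C$ are positive constants that may change from line to line. We write $g\asymp\tilde g$ for $c\tilde g\le g\le C\tilde g$.

## 3. A one dimensional recursion

### 3.1. Reduction to a sequence of steps

We remove the drift and the discounting by the change of variables of Dayanik and Karatzas [6]. Let $\nu=\sqrt{d^2+6d+1}$ and $q=(1-d-\nu)/2$, so that $\mathcal L-2r$ annihilates $x^q$ and $x^{q+\nu}$. Put $y=x^\nu$ and $J=(y_a,y_b)=(a^\nu,b^\nu)$. Then
$$
(\mathcal L-2r)\big(x^qg(y)\big)=\tfrac12\sigma^2\nu^2x^qy^2g''(y).\tag{3.1}
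$$
Set $D(y)=P'(x)$ and $\rho(y)=x^{2-q}/(\nu y)^2$. Both are smooth on $\bar J$, with $D'>0$ and $\rho>0$.

A *step* at $y$ is a triple $\omega=(\alpha,\beta,h)$ with $\alpha,\beta\ge0$, $[y-\alpha,y+\beta]\subset\bar J$ and $h\in\mathbb R$. It stands for holding $h$ until $S^\nu$ leaves $(y-\alpha,y+\beta)$. In the Delta problem only steps with $h=D(y)$ are allowed.

Let $\xi$ have the triangular law on $[-\alpha,\beta]$ with mode $0$, and define
$$
\Pi^\omega g(y)=\frac{\beta g(y-\alpha)+\alpha g(y+\beta)}{\alpha+\beta},\qquad T^\omega g(y)=\alpha\beta\,\mathsf E\big[\rho(y+\xi)(h-D(y+\xi))^2\big]+\Pi^\omega g(y),
$$
with $\Pi^\omega g(y)=g(y)$ if $\alpha=\beta=0$. Green's formula reads
$$
\Pi^\omega g(y)-g(y)=\tfrac12\alpha\beta\,\mathsf E\,g''(y+\xi).\tag{3.2}
$$
Let $m_0(y)$ be the minimum of $T^\omega0(y)$ over steps with $[y-\alpha,y+\beta]=\bar J$, and put
$$
m_{n+1}(y)=\min_\omega T^\omega m_n(y).\tag{3.3}
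$$
In these minima we may and do take $h\in D(\bar J)$. By compactness each $m_n$ is continuous, and minimisers can be chosen measurably. We call them *optimal steps*. Each $m_n$ vanishes at $y_a$ and $y_b$.

**Proposition 3.1.** *We have $\mathcal V_n(x)=x^qm_n(y)$, and any measurable concatenation of optimal steps is an optimal strategy. The same holds for $\mathcal V_n^\Delta$ with the restricted steps.*

*Proof.* Let $\Phi_h''=2\rho(h-D)^2$, with $\Phi_h$ quadratic in $h$. Put $\mathcal N_t=e^{-2rt}S_t^q$ and $Y_t=S_t^\nu$. By (3.1), the processes
$$
\mathcal N,\qquad \mathcal NY,\qquad \mathcal N\Phi_h(Y)-\int_0^\cdot e^{-2rt}f(S_t,h)\,dt
$$
are bounded martingales up to $\tau_{\mathcal I}$. In particular, for $\tau\le\tau_{\mathcal I}$, the variable $Y_\tau$ has mean $y$ under the probability with density $\mathcal N_\tau/x^q$. For continuous $g$, Jensen's inequality gives
$$
\begin{aligned}
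\mathsf E_x\Big[\int_0^\tau e^{-2rt}f(S_t,h)dt+\mathcal N_\tau g(Y_\tau)\Big]&=\mathsf E_x[\mathcal N_\tau(g+\Phi_h)(Y_\tau)]-x^q\Phi_h(y)\\
&\ge x^q\big(\mathrm{conv}(g+\Phi_h)-\Phi_h\big)(y),
\end{aligned}
$$
where conv denotes the convex envelope. By (3.2) the last expression equals $x^q\min_{\alpha,\beta}T^\omega g(y)$. If $\tau$ is the exit time belonging to $\omega$, the first expression equals $x^qT^\omega g(y)$. Apply these facts conditionally at $\tau_n,\tau_{n-1},\dots,\tau_0$. ∎

We call the strategies in Proposition 3.1 *optimal threshold strategies*. The same proof gives $\widehat{\mathcal V}_n=x^q\hat m_n$, where $\hat m_{n+1}=T^{\hat\omega}\hat m_n$ and $\hat\omega$ is the step of the explicit rule with $k=n+1$.

Since $\operatorname{Var}\xi=(\alpha^2+\alpha\beta+\beta^2)/18$ and $\rho,D'\ge c$, every step satisfies
$$
\mathsf E\big[\rho(y+\xi)(h-D(y+\xi))^2\big]\ge c(\alpha+\beta)^2.\tag{3.4}
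$$
In particular $m_0\asymp\mathrm{dist}(\cdot,\partial J)$.

### 3.2. The coefficients of the expansion

Put $\gamma=\rho D'^2$. By (3.1), equation (2.2) for $U=x^qu(y)$ is equivalent to
$$
-u''=\sqrt{8\gamma u/3}\ \text{ on }J,\qquad u(y_a)=u(y_b)=0.\tag{3.5}
$$
Heuristically, (3.3) approximates $\partial_nm=-\frac3{8\gamma}(m'')^2$, which is a porous medium equation for $-m''$. The function $u/n$ is its separable solution (compare [2]). We do not use this observation in the proofs. The next lemma is classical (see [3]).

**Lemma 3.2.** *Problem (3.5) has a unique positive solution $u\in C^2(\bar J)$. It is concave, smooth in $J$ and comparable to $\mathrm{dist}(\cdot,\partial J)$. Moreover $|(\sqrt u)^{(j)}|\le Cu^{1/2-j}$ for $j\le3$, and $-(\sqrt u)''\asymp u^{-3/2}$.*

*Proof.* The continuous functions $g\asymp\mathrm{dist}(\cdot,\partial J)$ form a complete space for the metric $\sup|\log(g/\tilde g)|$. It contains every positive solution. The map sending $g$ to the solution of $-u''=\sqrt{8\gamma g/3}$ with zero boundary values preserves this space. It is monotone and homogeneous of degree $1/2$, hence a contraction.

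The derivative bounds are clear for $j\le2$. They give $u'''=O(u^{-1/2})$, and hence the case $j=3$. Finally, $-(\sqrt u)''=\sqrt{2\gamma/3}+u'^2/(4u^{3/2})$, and $u'\neq0$ on $\partial J$. ∎

Define
$$
\lambda=-\tfrac12u''=\sqrt{2\gamma u/3},\qquad p=\sqrt{6u/\gamma}=2u/\lambda,\qquad \mathcal Ag=\tfrac12pg''+2g .
$$
Then $\sqrt p=w\,dy/dx$, $\mathcal Au=0$, and
$$
\mathcal A(ug)=\frac p{2u}(u^2g')'.\tag{3.6}
$$

Put $A=\rho'/\rho$, $B=D''/D'$ and $A_4=\frac12(A'+A^2)+AB+\frac14B^2+\frac13(B'+B^2)$. With the positive definite form $H(s,z)=s^2-4sz+6z^2$, let
$$
Q(s,z)=H(s,z)+\Big(\frac{6(A+B)}5-\frac{2\lambda'}{3\lambda}\Big)s-(2A+B)z+\frac{2A_4}5-\frac{\lambda''}{6\lambda}.
$$
For each $y$, let $Q_*$ be the minimum of $Q$ and $(s_*,z_*)$ the minimiser. In the Delta problem we minimise subject to $z=0$. By Lemma 3.2,
$$
s_*,z_*=O(u^{-1}),\qquad Q_*=O(u^{-2}),\qquad Q_*'=O(u^{-3}).
$$
Define
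$$
\bar\kappa=1-\int_Ju^2Q_*\,dy\Big/\int_J\frac{u^2}p\,dy.\tag{3.7}
$$

**Lemma 3.3.** *We have $\bar\kappa=\kappa$ in the unrestricted problem and $\bar\kappa=\kappa^\Delta$ in the Delta problem. Moreover $\kappa>\kappa^\Delta$. In the unrestricted problem,*
$$
ps_*=2\mu\frac{dy}{dx}+w^2\frac{d^2y}{dx^2},\qquad pD'z_*=\eta.\tag{3.8}
$$

*Proof.* Put $\vartheta=u'/u$, so that $2\lambda'/\lambda=\vartheta+A+2B$. Minimising over $s$ with $z=0$ gives
$$
Q_*^\Delta=-\frac{5\vartheta^2}{72}-\frac{\vartheta'}{12}+\frac{(11A-14B)\vartheta}{180}+\frac{7A'-2B'}{60}+\frac{-53A^2+4AB-8B^2}{1800}.
$$
Without the restriction,
$$
s_*=\frac\vartheta2-\frac{3(A+B)}{10},\qquad z_*=\frac\vartheta6+\frac{4A-B}{60},\qquad Q_*=Q_*^\Delta-2z_*^2 .
$$
Integration by parts gives $\int u^2/p=\frac14\int u'^2$, $\int u^2\vartheta'=-2\int u'^2$, and $\int u^2\vartheta g=-\frac12\int u^2g'$ for smooth $g$. The two values of (3.7) therefore satisfy
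$$
\bar\kappa^\Delta=\frac{11}{18}-\frac{\int u^2(155A'+10B'-53A^2+4AB-8B^2)}{450\int u'^2},
$$
$$
\bar\kappa-\bar\kappa^\Delta=\frac{8\int u^2z_*^2}{\int u'^2}=\frac29+\frac{\int u^2\big((4A-B)^2-10(4A'-B')\big)}{450\int u'^2}.
$$
The difference is positive, because $uz_*\to u'/6\ne0$ at $\partial J$.

For the put, $\nu yA=(3+d-3\nu)/2$ and $\nu yB=-(1+d+\nu)$. The factors multiplying $u^2$ in the two integrals over $450\int u'^2$ become
$$
\frac{98d^2+624d-12}{(\nu y)^2}\qquad\text{and}\qquad\frac{24-108d-16d^2}{(\nu y)^2}.
$$
Since $\int u^2(\nu y)^{-2}/\int u'^2=\Theta/4$, we obtain (2.4). Finally, $\nu y\vartheta=xU'/U-q$ gives
$$
\nu ys_*=\frac{xU'}{2U}-\frac{2(1-d)}5+\nu,\qquad \nu yz_*=\frac{xU'}{6U}+\frac{1+4d}{30},
$$
which is (3.8). ∎

Until the end of Section 5 we treat the two problems together.

**Lemma 3.4.** *There is a smooth function $v$ on $J$ such that*
$$
\mathcal Av=(1-\bar\kappa)u-upQ_*,\qquad |v|\le Cu(1+|\log u|),\qquad u|v''|+u^2|v'''|\le C .
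$$

*Proof.* By (3.6) we need $v=ug$ with $(u^2g')'=2(1-\bar\kappa)u^2/p-2u^2Q_*$. The right side is bounded, and has integral zero by (3.7). It therefore has a primitive that is $O(u)$. This gives $g'=O(1/u)$, so $v/u$ and $v'$ are $O(1+|\log u|)$. The equation and its derivative give the remaining bounds. ∎

We set $v=0$ on $\partial J$.

## 4. Upper and lower bounds

From now on $t$ is a large real parameter that stands for the number of trades. Our approximation to $m_t$ is
$$
G_t=\frac ut+\frac{v-\bar\kappa u\log t}{t^2}.
$$
Its error will be absorbed by multiples of $\Xi_t/t^2$, where
$$
\Xi_t=t^{-1/8}(\sqrt u-C_0u).
$$
Since $-p(\sqrt u)''\asymp1/u$, we can fix $C_0,c_0>0$ so that
$$
\tfrac14p(\sqrt u)''+3\sqrt u-\tfrac18C_0u\le-c_0/u\quad\text{on }J.\tag{4.1}
$$

Let $\Psi_\Gamma$ be the class of families $\psi_t(y)$, with $t$ in an interval, that are $C^2$ in $t$, are $C^3$ in $y\in J$, and satisfy
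$$
|\psi|+t|\partial_t\psi|+t^2|\partial_t^2\psi|\le\Gamma u,\qquad u|\psi''|+u^2|\psi'''|\le\Gamma.
$$
All estimates below are uniform over $\Psi_\Gamma$ for fixed $\Gamma$. Write $\mathcal B\psi=\mathcal A\psi-t\partial_t\psi$.

For a family $g_t$ and a step $\omega$ at $y$, define the residuals
$$
\mathcal R[g]=\frac{t^2}{u(y)}\big(T^\omega g_t-g_{t+1}\big)(y),\qquad \mathcal S[g]=\frac{t^2}{u(y)}\big(\Pi^\omega g_t-g_{t+1}\big)(y).
$$
Then $\mathcal S$ is linear and $\mathcal R[g+\tilde g]=\mathcal R[g]+\mathcal S[\tilde g]$.

### 4.1. Expansion of a single step

Call $y$ *inner* at time $t$ if $\mathrm{dist}(x)\ge(t+1)^{-5/8}$. Thus $u\ge ct^{-5/8}$ at inner points and $u\le Ct^{-5/8}$ at the others. Put
$$
\delta=\sqrt{p(y)/t},\qquad\varepsilon=\delta/u(y)\asymp t^{-1/2}u^{-3/4},\qquad \chi=t^{-9/8}u^{-2}.
$$
Uniformly over inner points,
$$
ct^{-1/2}\le\varepsilon\le Ct^{-1/32},\qquad \varepsilon^3\log^2t=o(\chi\wedge1).\tag{4.2}
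$$
We describe a step by
$$
\pi=\frac{\alpha\beta}{\delta^2},\qquad s=\frac{\beta-\alpha}\delta,\qquad z=\frac{h-D(y)}{\delta D'(y)},
$$
and define its *defect* as
$$
\mathcal D=(\pi-1)^2+\pi H(s-\delta s_*,\,z-\delta z_*).
$$

**Lemma 4.1.** *Fix $C_1,\Gamma$. As $t\to\infty$, the following hold uniformly over inner points, steps with $\alpha+\beta\le C_1\delta$, and $\psi\in\Psi_\Gamma$.*

(a) $\mathcal R[G]=\mathcal D+O(\varepsilon\mathcal D+\varepsilon^3\log^2t)$.

(b) $\mathcal S[\psi/t^2]=\mathcal B\psi/(tu)+O(\varepsilon\mathcal D+\varepsilon^3)$.

(c) $\mathcal S[\Xi/t^2]\le o(1)+O(\varepsilon\mathcal D)$. *If $\pi\ge2/3$, then* $\mathcal S[\Xi/t^2]\le-c_0\chi+O(\varepsilon\mathcal D+\varepsilon^3)$.

*Proof.* The variables $\pi$ and $s$ are bounded, and $u(y+\xi)=u(y)(1+O(\varepsilon))$. The first four moments of $\xi/\delta$ are
$$
\frac s3,\qquad\frac{\pi+s^2}6,\qquad\frac{2\pi s+s^3}{10},\qquad\frac{\pi^2+3\pi s^2+s^4}{15}.
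$$
By Taylor's formula, $\rho(y+\xi)(h-D(y+\xi))^2/\gamma(y)$ equals
$$
\xi^2+(A+B)\xi^3+A_4\xi^4+O(\delta^5)-2\delta z\big(\xi+(A+\tfrac B2)\xi^2+O(\delta^3)\big)+\delta^2z^2(1+O(\delta)).
$$
Also $\lambda(y+\xi)=\lambda+\lambda'\xi+\frac12\lambda''\xi^2+O(\lambda\varepsilon^3)$. Using (3.2), $\gamma p^2=6u$ and $p\lambda=2u$, we obtain
$$
\frac{t^2}u\Big(T^\omega\frac ut-\frac ut\Big)=\pi^2-2\pi+\pi X,
$$
where
$$
\begin{aligned}
X={}&H(s,z)+\delta\Big(\frac{6\pi(A+B)}5-\frac{2\lambda'}{3\lambda}\Big)s-\delta\pi(2A+B)z\\
&+\delta^2\Big(\frac{2A_4\pi^2}5-\frac{\pi\lambda''}{6\lambda}\Big)+O\big(\varepsilon(s^2+z^2)+\varepsilon^3\big).
\end{aligned}
$$
Replacing $\pi$ by $1$ in $X$ changes it by $O(|\pi-1|\varepsilon(|s|+|z|+\varepsilon))$. After this replacement the main terms equal
$$
\delta^2Q(s/\delta,z/\delta)=\tilde H+\delta^2Q_*,\qquad \tilde H=H(s-\delta s_*,z-\delta z_*).
$$
We have $s^2+z^2\le C(\tilde H+\varepsilon^2)$, $\delta^2Q_*=O(\varepsilon^2)$ and $|\pi-1|\varepsilon^2\le\varepsilon\mathcal D+\varepsilon^3$. Hence
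$$
\frac{t^2}u\Big(T^\omega\frac ut-\frac ut\Big)=-1+\frac{pQ_*}t+\mathcal D+O(\varepsilon\mathcal D+\varepsilon^3).\tag{4.3}
$$

Next, if $u|g''|+u^2|g'''|\le\Gamma'$ with $\Gamma'\ge1$, then (3.2) gives
$$
\frac{\Pi^\omega g-g}u=\frac{pg''}{2tu}+O\big(\Gamma'|\pi-1|\varepsilon^2+\Gamma'\varepsilon^3\big)=\frac{pg''}{2tu}+O(\varepsilon\mathcal D+\Gamma'^2\varepsilon^3).\tag{4.4}
$$
Taylor's formula in $t$ gives
$$
\frac{t^2}u\Big(\frac{\psi_t}{t^2}-\frac{\psi_{t+1}}{(t+1)^2}\Big)=\frac{2\psi-t\partial_t\psi}{tu}+O(t^{-2}).
$$
Together with (4.4), this proves (b).

The same computation applies to $v-\bar\kappa u\log t$, with $\Gamma'=O(\log t)$ and a time remainder $O(t^{-2}\log t)$. Adding (4.3) and $t^2(\frac1t-\frac1{t+1})=1-\frac1t+O(t^{-2})$, we get
$$
\mathcal R[G]=\mathcal D+\frac{upQ_*-u+\mathcal Av+\bar\kappa u}{tu}+O(\varepsilon\mathcal D+\varepsilon^3\log^2t).
$$
The fraction vanishes by Lemma 3.4, which proves (a).

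For (c), apply (b) to $-C_0t^{-1/8}u$, and apply (3.2) and Lemma 3.2 to $\sqrt u$. This gives
$$
\mathcal S[\Xi/t^2]\le\frac{t^{-9/8}}u\Big(\tfrac12\pi p(\sqrt u)''(1+O(\varepsilon))+3\sqrt u-\tfrac18C_0u\Big)+O(\varepsilon\mathcal D+\varepsilon^3).
$$
Dropping the negative terms gives the first claim, and (4.1) gives the second. ∎

### 4.2. Barriers

In the unrestricted problem, the *reference step* at $(t,y)$ is the step of Definition 2.2 with $k=t+1$. At inner points, (3.8) and Taylor's formula for $y(x)$ give
$$
\alpha/\delta=1-\tfrac12\delta s_*+O(\varepsilon^2),\qquad\beta/\delta=1+\tfrac12\delta s_*+O(\varepsilon^2),\qquad z=\delta z_*+O(\varepsilon^2).\tag{4.5}
$$
In the Delta problem we define the reference step at inner points by (4.5) without the error terms, and elsewhere as in Definition 2.2. In both problems $\mathcal D=O(\varepsilon^4)$ at inner points, and $\alpha,\beta\le Ct^{-1/2}$ everywhere.

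**Lemma 4.2.** *Fix $\Gamma$. For all large $t$ and all $y\in J$, the reference step satisfies $\mathcal R[G+\Xi/t^2]\le0$. It also satisfies $\mathcal S[(\psi+\Xi)/t^2]\le0$ whenever $\psi\in\Psi_\Gamma$ and $\mathcal B\psi\le0$ at $(t,y)$.*

*Proof.* At inner points this follows from Lemma 4.1 and (4.2).

At any other point the step has one end on $\partial J$, and $\beta/\alpha\to1$ uniformly. Hence $\Pi^\omega\sqrt u=(2^{-1/2}+o(1))\sqrt u$. Put $\bar\chi=t^{-1/8}u^{-1/2}\ge ct^{3/16}$. Since $\Pi^\omega u\le u$, we have $\mathcal S[\psi/t^2]=O(1)=o(\bar\chi)$ and, for large $t$, $\mathcal S[\Xi/t^2]\le-\bar\chi/4$.

The first term in $T^\omega$ is $O(u^4)$. Therefore
$$
\mathcal R[G]\le C(t^2u^3+|\log u|)=o(\bar\chi),
$$
because $t^2u^3/\bar\chi=t^{17/8}u^{7/2}\le Ct^{-1/16}$. Both claims follow. ∎

The lower barrier needs a modification very close to $\partial J$. Let $\tilde u\ge u$ be the minimum of the tangents to $u$ at $y_a$ and $y_b$. Fix a neighbourhood $\mathcal O$ of $\partial J$ in $\bar J$ on which $\tilde u\le\frac54u$. Given $\psi\in\Psi_\Gamma$, $M\ge1$ and $\theta\in\{\frac23,\frac34\}$, put
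$$
g_t=G_t+\frac{\psi_t-M\Xi_t}{t^2},\qquad
\underline g_t=\begin{cases}\max(g_t,\ \theta\tilde u/t)&\text{on }\mathcal O,\\ g_t&\text{elsewhere.}\end{cases}\tag{4.6}
$$

**Lemma 4.3.** *Fix $\Gamma$ and $M$. For all large $t$ we have $\underline g_t=g_t$ on $\{u\ge1/t\}$. If $\mathcal B\psi\ge0$ at $(t,y)$, then every step at $y$ satisfies*
$$
\mathcal R[\underline g]\ge\tfrac12(\mathcal D\wedge1)\,1_{\{y\text{ inner}\}}.
$$

*Proof.* *(Monotonicity in $t$.)* We have $|v|\le Cu^{3/4}$ and $u/t+t^{-17/8}\sqrt u\ge t^{-25/16}u^{3/4}$. Hence, uniformly on $J$,
$$
\begin{aligned}
g_t&=(1+o(1))\frac ut-(1+o(1))Mt^{-17/8}\sqrt u,\\
t\partial_tg_t&=-(1+o(1))\frac ut+\Big(\frac{17}8+o(1)\Big)Mt^{-17/8}\sqrt u.
\end{aligned}\tag{4.7}
$$
On $\{u\ge1/t\}$ the second terms are negligible. This gives $\underline g_t=g_t$ there, and
$$
\underline g_t-\underline g_{t+1}=(1+o(1))u/t^2\quad\text{on }\{u\ge1/t\}.\tag{4.8}
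$$
Wherever $g_t\ge\theta\tilde u/t$, we have $Mt^{-17/8}\sqrt u\le(\frac13+o(1))u/t$, so $\partial_tg_t<0$. Thus $\underline g_t$ is non-increasing in $t$ on all of $J$.

*(Long steps.)* By Lemmas 3.2 and 3.4,
$$
g_t''\ge-C\sqrt u/t-C/(t^2u)+ct^{-17/8}u^{-3/2}.
$$
The middle term can be absorbed in the other two, because
$$
(\sqrt u/t)^{1/4}(t^{-17/8}u^{-3/2})^{3/4}=t^{-59/32}/u.
$$
It follows that $\underline g_t$ is convex on each component of $\{u\le t^{-3/5}\}$, and that $\underline g_t''\ge-C\sqrt u/t$ on $J$ in the sense of measures. With $l=\alpha+\beta$, (3.2) and (3.4) give
$$
T^\omega\underline g_t(y)-\underline g_t(y)\ge\alpha\beta\big(cl^2-C\sqrt{u(y)+l}\,/t\big).
$$
This is non-negative unless $l\le C\max(\delta,t^{-2/3})$. For longer steps the claim therefore follows from monotonicity and (4.8).

*(Short steps.)* If $y$ is not inner, then $\delta\le Ct^{-21/32}$. A short step stays in a region where $\underline g_t$ is convex, so $T^\omega\underline g_t\ge\underline g_t\ge\underline g_{t+1}$ at $y$.

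If $y$ is inner, then $\delta\ge ct^{-21/32}\ge t^{-2/3}$. A short step has $l\le C\delta$ and stays in $\{u\ge1/t\}$, so Lemma 4.1 applies. For $\pi\ge2/3$ it gives
$$
\mathcal R[\underline g]\ge(1-o(1))\mathcal D+(Mc_0-o(1))\chi.
$$
For $\pi<2/3$ it gives $\mathcal R[\underline g]\ge(1-o(1))\mathcal D-o(1)$, and here $\mathcal D\ge1/9$. In both cases $\mathcal R[\underline g]\ge\mathcal D/2$. ∎

Define the rescaled remainders $e_n=n^2(m_n-G_n)$ and, in the unrestricted problem, $\hat e_n=n^2(\hat m_n-G_n)$.

**Proposition 4.4.** *There are constants $C_2$ and $M\ge2$ such that, for all large $n$,*
$$
|e_n|\le C_2u+M\Xi_n\ \text{ on }\bar J,\qquad m_n\ge\frac{2\tilde u}{3n}\ \text{ on }\mathcal O .
$$
*In the unrestricted problem the first bound also holds for $\hat e_n$.*

*Proof.* Fix a large integer $t_0$ from which Lemma 4.2 holds for $\psi=u$. For every $M'>0$, the family
$$
G+\Xi/t^2+M'(u+\Xi)/t^2
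$$
has $\mathcal R\le0$ under the reference step for all $t\ge t_0$. We have $u+\Xi_{t_0}\ge c\sqrt u$, while $m_{t_0}$, $\hat m_{t_0}$, $|G_{t_0}|$ and $|\Xi_{t_0}|$ are at most $C\sqrt u$. For large $M'$ the family therefore dominates $m$ and $\hat m$ at time $t_0$. By induction it dominates them at all later integer times.

For the lower bound, take $\psi=0$, $M=1$ and $\theta=3/4$ in (4.6). By (4.7), $\underline g_{t_1}\le2u/t_1\le m_0$ for a large integer $t_1$. Lemma 4.3 and induction give $m_n\ge\underline g_{n+t_1}$. This implies the bound on $\mathcal O$. Since $\partial_tg_t\ge-2u/t^2$, it also implies $e_n\ge-2t_1u-\Xi_n$.

Finally, $\hat e_n\ge e_n$. Since $\Xi_n\ge-C_0u$, we can use the same $M$ in both bounds after enlarging $C_2$. ∎

## 5. Expansion of the minimal variance

Fix $M$ as in Proposition 4.4 and take $\theta=2/3$. For $\psi\in\Psi_\Gamma$, put $F_n=m_n-\underline g_n$, with $\underline g$ as in (4.6). Section 4 gives the following three facts for $n\ge n_0(\Gamma)$.

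**(F1)** $F_n(y)\ge0$ if and only if $e_n(y)\ge\psi_n(y)-M\Xi_n(y)$. Also $n^2F_n=e_n-\psi_n+o(1)$, uniformly on compact subsets of $J$.

**(F2)** If $\mathcal B\psi\ge0$ at $(n,y)$, then every step satisfies
$$
\big(T^\omega m_n-m_{n+1}\big)(y)+F_{n+1}(y)\ge\Pi^\omega F_n(y)+\frac{u(y)}{2n^2}(\mathcal D\wedge1)1_{\{y\text{ inner}\}} .
$$
The first term vanishes for an optimal step.

**(F3)** Suppose that $\mathcal B\psi\le0$ at $(n,y)$ and that $e_n\le\psi_n+M\Xi_n$ at both ends of the reference step. Then $e_{n+1}\le\psi_{n+1}+M\Xi_{n+1}$ at $y$.

Define
$$
\begin{aligned}
\ell_*&=\sup\{\ell:\ e_n\ge\ell u-M\Xi_n\text{ on }J\text{ for all large }n\},\\
\ell^*&=\inf\{\ell:\ e_n\le\ell u+M\Xi_n\text{ on }J\text{ for all large }n\}.
\end{aligned}
$$
Since $\Xi_n\to0$ uniformly, $-C_2\le\ell_*\le\ell^*\le C_2$. Our task is to prove $\ell_*=\ell^*$. For large $n$, choose $\ell_n\uparrow\ell_*$ such that $e_k\ge\ell_nu-M\Xi_k$ for all $k\ge n$.

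Consider a sequence of pairs $(n,y)$, with the index suppressed, such that $n\to\infty$ and $y$ stays in a compact subset of $J$. Every such sequence satisfies $\liminf(e_n-\ell_*u)(y)\ge0$. We call it *minimal* if $(e_n-\ell_*u)(y)\to0$.

**Lemma 5.1.** *Let $(n,y)$ be minimal, and let $\omega$ be steps with $T^\omega m_{n-1}(y)\le m_n(y)+o(n^{-2})$. Then $\mathcal D\to0$, and hence $\alpha/\delta\to1$, $\beta/\delta\to1$ and $z\to0$. The sequences $(n-1,y-\alpha)$ and $(n-1,y+\beta)$ are minimal.*

*Proof.* Apply (F2) at time $n-1$ with $\psi=\ell_{n-1}u$. The left side is $o(n^{-2})$, and $F_{n-1}\ge0$. Hence $\mathcal D\to0$ and $\Pi^\omega F_{n-1}(y)=o(n^{-2})$. Both weights in $\Pi^\omega$ tend to $1/2$, so $F_{n-1}=o(n^{-2})$ at both ends of the step. ∎

Iterating this lemma produces minimal points only along a lattice. The next lemma fills the gaps. It spreads a shift of the lattice over $L$ trades, at a total cost of order $1/L$.

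**Lemma 5.2.** *If $(n,y)$ is minimal and $|y'-y|=O(n^{-1/2})$, then $(n,y')$ is minimal.*

*Proof.* Put $\delta=\sqrt{p(y)/n}$. Passing to a subsequence, assume $(y'-y)/\delta\to\zeta$. Fix an integer $L>|\zeta|$. Applying Lemma 5.1 $L$ times to optimal steps, we obtain minimal sequences $(n-L,y_{L,j})$ with
$$
y_{L,j}=y+\delta(j+o(1)),\qquad j=-L,-L+2,\dots,L.
$$
For $0\le i<L$ and $j=-i,-i+2,\dots,i$, put
$$
y_{i,j}=y+\delta j+(1-i/L)(y'-y),
$$
so that $y_{0,0}=y'$. At $y_{i,j}$ use the step with ends $y_{i+1,j\pm1}$ and holding $D(y_{i,j})$, which is allowed in both problems. It has $\alpha/\delta\to1+\zeta/L$ and $\beta/\delta\to1-\zeta/L$. Therefore
$$
\mathcal D\to\frac{\zeta^4}{L^4}+\Big(1-\frac{\zeta^2}{L^2}\Big)\frac{4\zeta^2}{L^2}\le\frac{4\zeta^2}{L^2}.
$$
Let $E_k=(e_k-\ell_*u)/k^2$. By (3.3) and Lemma 4.1(a),(b),
$$
E_{n-i}(y_{i,j})\le\Pi^\omega E_{n-i-1}(y_{i,j})+\frac{\max u}{n^2}\Big(\frac{4\zeta^2}{L^2}+o(1)\Big).
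$$
Iterating over the $L$ levels gives $\limsup(e_n-\ell_*u)(y')\le4\zeta^2\max u/L$. Now let $L\to\infty$. ∎

We also need barriers that decay in $t$ on one side of a given point.

**Lemma 5.3.** *Let $\mathcal K\subset J$ be a compact interval. There are $\varrho>0$ and time-independent functions $\phi_\pm\ge u$, belonging to some $\Psi_\Gamma$, such that*
$$
(\mathcal A+\varrho)\phi_-\le0\ \text{ on }(y_a,\max\mathcal K],\qquad(\mathcal A+\varrho)\phi_+\le0\ \text{ on }[\min\mathcal K,y_b).
$$

*Proof.* Let $g'=-u^{-2}\int_{y_a}^y2u^2/p$. This is bounded on $(y_a,y']$ for each $y'<y_b$. Fix such a $y'>\max\mathcal K$, and choose the constant of integration so that $1\le g\le C$ on $(y_a,y']$. By (3.6), $\phi_-=ug$ satisfies $\mathcal A\phi_-=-u\le-\phi_-/C$ there. The equation gives the required bounds on $\phi_-''$ and $\phi_-'''$. Between $\max\mathcal K$ and $y'$, pass to $u$ by a smooth convex combination. The function $\phi_+$ is constructed symmetrically. ∎

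**Proposition 5.4.** *We have $\ell_*=\ell^*$.*

*Proof.* *Step 1: a minimal sequence exists.* Suppose not, and take a nondegenerate compact interval $\mathcal K\subset J$. Then there is $\ell>\ell_*$ such that $e_n\ge\ell u-M\Xi_n$ on $\mathcal K$ for all large $n$.

Let $\phi$ equal $\phi_-$ to the left of $\mathcal K$, $\phi_+$ to its right, and a smooth convex combination of the two on $\mathcal K$. For $t\ge N$ put
$$
\psi_t=\ell u-(C_2+|\ell|)(N/t)^\varrho\phi .
$$
This family lies in a class $\Psi_\Gamma$ with $\Gamma$ independent of $N$, and $\mathcal B\psi\ge0$ outside $\mathcal K$. For large $N$, Proposition 4.4 gives $F_N\ge0$. By induction $F_n\ge0$ for all $n\ge N$: on $\mathcal K$ this holds by assumption, and outside $\mathcal K$ it follows from (F2). Letting $n\to\infty$ gives $\ell\le\ell_*$, a contradiction.

*Step 2: a long path of minimal points.* Take a minimal sequence $(n,y)$. Choose $\mathcal K=[k_-,k_+]\subset J$ so that the points $y$ stay in a compact subset of its interior. The function $\phi_0(y')=((y'-k_-)(k_+-y'))_+^4$ is $C^3$ and is convex near $k_\pm$. Hence $\mathcal A\phi_0\ge-\Lambda\phi_0$ for some $\Lambda>0$.

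Fix $L>1$ and put $N=\lceil n/L\rceil$. For $t\in[N,n]$ let
$$
\psi_t=\ell_Nu+\zeta(n/t)^\Lambda\phi_0 .
$$
By minimality we can choose $\zeta>0$, tending to zero along the sequence, such that $F_n(y)<0$. These families lie in a fixed class $\Psi_\Gamma$, and $\mathcal B\psi\ge0$.

By (F2), if $F_{k+1}$ is negative at a point, then $F_k$ is negative at one end of an optimal step from that point. We thus obtain points $\bar y_n=y,\bar y_{n-1},\dots,\bar y_N$, joined by optimal steps, with $F_k(\bar y_k)<0$.

By (F1) and the choice of $\ell_N$, this forces $\phi_0(\bar y_k)>0$. So $\bar y_k\in\mathcal K$, and $(e_k-\ell_*u)(\bar y_k)\le o(1)$ uniformly in $k$. In other words, every choice of $k\in[N,n]$ along the sequence makes $(k,\bar y_k)$ minimal.

By Lemma 5.1 there is $C_3$ such that eventually $|\bar y_{k+1}-\bar y_k|\le C_3k^{-1/2}$ for all $N\le k<n$. Enlarge $C_3$ so that the reference steps at time $k$ have $\alpha,\beta\le C_3k^{-1/2}$. By Lemma 5.2,
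$$
\sup\big\{(e_k-\ell_*u)(y'):\ N\le k\le n,\ |y'-\bar y_k|\le3C_3k^{-1/2}\big\}\to0.\tag{5.1}
$$

*Step 3: comparison on each side of the path.* Fix $\ell>\ell_*$ and put
$$
\psi_t^\pm=\ell u+(C_2+|\ell|)(N/t)^\varrho\phi_\pm,
$$
with $\varrho$ and $\phi_\pm$ given by Lemma 5.3 for the interval of Step 2. We claim that, far enough along the sequence,
$$
e_k\le\psi_k^-+M\Xi_k\quad\text{on }[y_a,\bar y_k],\qquad N\le k\le n.
$$
For $k=N$ this follows from Proposition 4.4. Assume it for $k$, and let $y'\le\bar y_{k+1}$. If $\bar y_{k+1}-y'\le2C_3k^{-1/2}$, the claim at $(k+1,y')$ follows from (5.1). Otherwise both ends of the reference step at $(k,y')$ lie in $[y_a,\bar y_k]$, and (F3) applies. This proves the claim.

The same argument with $\psi^+$ works to the right of the path. At $k=n$ we get
$$
e_n\le(\ell+CL^{-\varrho})u+M\Xi_n\quad\text{on }J,
$$
with $C$ and $\varrho$ independent of $L$. By (F3) this bound persists at all later times. Hence $\ell^*\le\ell+CL^{-\varrho}$. Let $L\to\infty$ and then $\ell\downarrow\ell_*$. ∎

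**Theorem 5.5.** *Let $r,\sigma>0$ and $\hat a\le a<b<\infty$, and let $U,\kappa,\kappa^\Delta$ be given by (2.2) and (2.4). There are continuous functions $U_1,U_1^\Delta$ such that, uniformly on $[a,b]$,*
$$
\mathcal V_n=\frac U{n+\kappa\log n}+\frac{U_1}{n^2}+o(n^{-2}),\qquad \mathcal V_n^\Delta=\frac U{n+\kappa^\Delta\log n}+\frac{U_1^\Delta}{n^2}+o(n^{-2}).
$$
*In each problem the coefficient of $n^{-2}$ is $x^qv(x^\nu)+\ell_*U(x)$, with the corresponding function $v$ of Lemma 3.4 and a constant $\ell_*$. In particular, $n^2(\mathcal V_{n-1}-\mathcal V_n)\to U$ uniformly.*

*Proof.* By Proposition 5.4, $e_n\to\ell_*u$ uniformly on $\bar J$. Moreover
$$
\frac1n-\frac{\bar\kappa\log n}{n^2}=\frac1{n+\bar\kappa\log n}+o(n^{-2}).
$$
Now use Proposition 3.1 and Lemma 3.3. ∎

## 6. Optimal trading boundaries and stock holding

We return to the unrestricted problem, and write a step in price variables as $(x^-,x^+,h)$. As in [4], a trader who holds $h$ and has $n\ge1$ trades left faces the stopping problem
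$$
V_n(x,h)=\inf_{\tau\le\tau_{\mathcal I}}\mathsf E_x\Big[\int_0^\tau e^{-2rt}f(S_t,h)\,dt+e^{-2r\tau}\mathcal V_{n-1}(S_\tau)\Big].
$$
Its continuation set is $\mathcal C_{n,h}=\{x:V_n(x,h)<\mathcal V_{n-1}(x)\}$.

**Theorem 6.1.** *In the setting of Theorem 5.5, let $\mathcal K\subset\mathcal I$ be compact.*

(i) *Uniformly over $x\in\mathcal K$ and all optimal steps at $x$ with $n$ trades left,*
$$
x^\pm=x\pm\frac{w(x)}{\sqrt n}+o(n^{-1/2}),\qquad h=P'(x)+o(n^{-1/2}).
$$

(ii) *For large $n$, every $x\in\mathcal K$ belongs to $\mathcal C_{n,P'(x)}$. The component of this set that contains $x$ has endpoints $x\pm w(x)/\sqrt n+o(n^{-1/2})$, uniformly on $\mathcal K$.*

(iii) *Fix $x\in\mathcal I$ and, for each $n$, an optimal threshold strategy with $n$ trades. Let $(x_j^-,x_j^+,h_j)$ be its step at $\tau_j$, and write $k=n-j$. Then*
$$
\lim_{n\to\infty}\frac1n\,\mathsf E_x\sum_{j=0}^{n-1}e^{-2r\tau_j}1_{\{S_{\tau_j}\in\mathcal K\}}\,k^2\,\big|(x_j^-,x_j^+,h_j)-(\hat x_k^-,\hat x_k^+,\hat h_k)(S_{\tau_j})\big|^2=0 .
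$$

*Proof.* (i) By Proposition 5.4, every sequence $(n,y)$ with $n\to\infty$ and $y$ in a compact subset of $J$ is minimal. Apply Lemma 5.1 and use $\sqrt p=w\,dy/dx$.

(ii) Let $h=D(y)$. By the proof of Proposition 3.1, $\mathcal C_{n,h}$ corresponds to the set where $m_{n-1}+\Phi_h$ exceeds its convex envelope. Let $\omega$ be the step that holds $h$ until exit from the component containing $y$, with $\alpha=\beta=0$ if there is no such component. This step minimises $T^\omega m_{n-1}(y)$ among steps with holding $h$.

The competing step $(\delta,\delta,h)$ has $\mathcal D\to0$. By Lemma 4.1 and the uniform convergence of $e_n$, its value is $m_n(y)+o(n^{-2})$. Hence Lemma 5.1 applies to $\omega$, which proves (ii).

(iii) Fix $\ell<\ell_*$ and take $\psi=\ell u$. Let $\mathcal D_j$ be the defect of the step at $\tau_j$, computed with $t=k-1$. Choose $n_0$ so large that the following hold for $k>n_0$: (F2) applies at time $k-1$; $F_{k-1}\ge0$; all prices in $\mathcal K$ are inner; and optimal steps from $\mathcal K$ have defect at most $1/4$. The last property is provided by Lemma 5.1.

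Optional sampling gives
$$
\mathsf E_x\big[\mathcal N_{\tau_{j+1}}F_{k-1}(Y_{\tau_{j+1}})\,\big|\,\mathcal F_{\tau_j}\big]=\mathcal N_{\tau_j}\Pi^\omega F_{k-1}(Y_{\tau_j}).
$$
Summing (F2) over $j$ therefore yields
$$
\mathsf E_x\sum_{j:\,k>n_0}e^{-2r\tau_j}1_{\{S_{\tau_j}\in\mathcal K\}}\mathcal D_j\le Cn^2F_n(y)\longrightarrow C(\ell_*-\ell)u(y),
$$
with $C$ independent of $\ell$.

The ratios $\beta/\delta$ and $\alpha/\delta$ equal $\frac12(\sqrt{s^2+4\pi}\pm s)$. Hence, by (4.5), the squared distance in (iii) multiplied by $k^2$ is at most $C(k\mathcal D_j+1/k)$ when $k>n_0$ and $S_{\tau_j}\in\mathcal K$. The terms with $k\le n_0$ have a sum that is bounded in $n$. The upper limit in (iii) is thus at most $C(\ell_*-\ell)$. Let $\ell\uparrow\ell_*$. ∎

**Remark 6.2.** Part (iii) identifies $\mu/k$ as the shift of the optimal band and $\eta/k$ as the optimal departure from the Delta. By (2.3), $\eta$ is positive near $a$ and negative near $b$. The holding is pulled towards the Delta of more central prices, as was found for a single trade in [4, Section 3.1].

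## 7. Comparison with Delta hedging

We compare strategies by the number of trades they need to reach a given variance.

**Theorem 7.1.** *In the setting of Theorem 5.5, let $\mathcal K\subset\mathcal I$ be compact.*

(i) *There is an integer $n_0$ such that $\widehat{\mathcal V}_{n+n_0}\le\mathcal V_n$ on $\mathcal K$ for every $n\ge0$.*

(ii) *We have $\kappa>\kappa^\Delta$ and, as $n\to\infty$, uniformly over $x\in\mathcal K$,*
$$
\min\{k:\ \mathcal V_k^\Delta(x)\le\mathcal V_n(x)\}=n+(\kappa-\kappa^\Delta)\log n+O(1).
$$

*Proof.* Each $\mathcal V_n$ is bounded away from zero on $\mathcal K$, because this holds for large $n$ and $\mathcal V_n$ is non-increasing in $n$. Both $\widehat{\mathcal V}_n$ and $\mathcal V^\Delta_n$ dominate $\mathcal V_n$. Proposition 4.4 therefore gives, uniformly on $\mathcal K$ and over $n\ge0$,
$$
\frac U{\mathcal V_n}=n+\kappa\log(n+1)+O(1),\qquad\frac U{\widehat{\mathcal V}_n}=n+\kappa\log(n+1)+O(1),
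$$
$$
\frac U{\mathcal V_n^\Delta}=n+\kappa^\Delta\log(n+1)+O(1).
$$
It follows that
$$
\frac U{\widehat{\mathcal V}_{n+n_0}}-\frac U{\mathcal V_n}\ge n_0-|\kappa|\log(1+n_0)-C,
$$
which is non-negative for large $n_0$. This proves (i).

The smallest $k$ in (ii) satisfies $k+\kappa^\Delta\log(k+1)=n+\kappa\log(n+1)+O(1)$. Hence $k/n\to1$, and the stated formula follows. The inequality $\kappa>\kappa^\Delta$ is part of Lemma 3.3. ∎
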